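# A SHORT CONVERGENCE PROOF FOR PAYOFF-BASED DYNAMICS IN WEAKLY ACYCLIC GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated play of a finite weakly acyclic game by players who observe only their own actions and payoffs. Marden, Young, Arslan, and Shamma proved that, with exact payoff measurements and a small enough exploration rate, their simple experimentation dynamics produce a pure Nash equilibrium at every sufficiently late time with any prescribed probability below one. Their proof uses resistance trees. We obtain the full theorem from a one-step estimate for an explicit function of the baseline actions, using no Markov chain theory. The estimate also gives a finite-time error bound and covers a common exploration rate that tends to zero and is not summable. The same function yields their theorems on sample experimentation dynamics, with or without independent zero mean noise, under the two conventions of their proof: synchronized phases and utilities in $[-1/2,1/2]$.

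**Key words.** learning in games, weakly acyclic games, payoff-based dynamics, Lyapunov functions

**AMS subject classifications.** 91A10, 91A26

## 1. Introduction.

Agents in a distributed system often have to coordinate without a model of how they affect one another. A driver, for instance, learns the delay on the route he took, but sees neither the other routes nor the choices of the other drivers. A learning rule that works from an agent's own actions and rewards alone is called "payoff-based."

Marden, Young, Arslan, and Shamma [8] proposed a particularly economical rule of this kind, the "simple experimentation dynamics." Each player remembers one action and one payoff, occasionally tries a random action, and adopts it if it beats the remembered payoff. Their main result [8, Theorem 3.2] is that, in any finite weakly acyclic game, late play is a pure Nash equilibrium with probability close to one when the exploration rate $\epsilon$ is small. The difficulty is that one player's experiment distorts the payoffs that the others receive and remember. Players can therefore move to worse actions, and an equilibrium can be lost.

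The proof in [8] treats the remembered actions and payoffs as a perturbed Markov chain. It divides the states into three classes, classifies the paths that leave an equilibrium, rearranges spanning trees in three cases, and invokes Young's characterization of stochastically stable states [10]. Ellison's radius and coradius theorem [3] is a standard substitute for such tree constructions, but it is itself a general result on perturbed chains that needs its own proof. Later analyses of related payoff-based rules, including those with diminishing exploration [11], convergence rates [6], and noise [2], also use tree descriptions of stationary distributions. We know of no earlier proof of the theorem that dispenses with the theory of perturbed chains.

In this paper we follow a single number, the expectation of $1-\theta^{d}$. Here $d$ is the number of better replies needed to get from the remembered actions to an equilibrium, and $\theta$ is a small constant. One step toward equilibrium multiplies $\theta^d$ by $1/\theta$. This gain outweighs the loss from all other moves, even if each of them is assumed to send $\theta^d$ to zero. We therefore never need to know where a wrong move leads. The outcome is a linear recursion, and the theorem follows by summing a geometric series. Stationary distributions, recurrence classes, aperiodicity, and hitting times play no part.

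The ingredients have precedents. The observation that progress has probability of order $\epsilon$, whereas leaving an equilibrium has probability of order at most $\epsilon^2$, comes from [8, Claims 3.1–3.3]. Comparisons of this type also underlie [3]. The function $-d$ is the standard "weak potential" of a weakly acyclic game (see [7] and [9, Theorem 1]). Exponentiating a distance is a familiar device of drift analysis [5]. For algorithms with long exploration phases and inertia, Arslan and Yüksel [1] use a direct recursion for the probability of equilibrium. In that setting errors can be made rare without making progress rare, whereas in simple experimentation the one parameter $\epsilon$ governs both. Our contribution is the one-step estimate that handles this case.

Section 2 fixes notation. Subsection 3.1 contains the complete proof of the main theorem, and subsection 3.2 applies the same estimate to sample experimentation dynamics. Section 4 shows by example that the latter dynamics need the payoff normalization adopted in [8]. Section 5 concludes. None of the proofs relies on a result from the references.

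## 2. Background.

### 2.1. Finite strategic-form games.

A finite game $G$ has players $\mathcal P_1,\dots,\mathcal P_n$, finite action sets $\mathcal A_i$, and utilities $U_i:\mathcal A\to\mathbb R$, where $\mathcal A=\mathcal A_1\times\cdots\times\mathcal A_n$. We write $a=(a_i,a_{-i})$ to single out the action of $\mathcal P_i$, and we put $M:=\max_i|\mathcal A_i|$.

An action $x\in\mathcal A_i$ is a *better reply* to $a$ if $U_i(x,a_{-i})>U_i(a)$. A profile to which no player has a better reply is a *pure Nash equilibrium*. The set of these profiles is denoted by $\mathcal N$. Payoff ties are allowed, so equilibria need not be strict.

### 2.2. Weakly acyclic games.

A *better reply path* is a sequence of profiles in which each step switches one player to a better reply. The game is *weakly acyclic* if such a path leads from every profile to $\mathcal N$.

In such a game, let $d(a)$ be the least number of steps in a better reply path from $a$ to $\mathcal N$, and let $L:=\max_a d(a)$. For each $a\notin\mathcal N$, fix a shortest path and let $a^+$ be the profile that follows $a$ on it. Thus $d(a^+)=d(a)-1$.

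Given $\theta\in(0,1/2]$, define

$$V(a):=1-\theta^{d(a)},\qquad c:=\theta^{L}. \tag{2.1}$$

Then $0<c\le1$ and $0\le V\le1$. Moreover, $V=0$ on $\mathcal N$ and $V\ge 1/2$ outside $\mathcal N$, so every random profile $b$ satisfies

$$\mathbf{Pr}[b\notin\mathcal N]\le 2\,\mathbf E\,V(b). \tag{2.2}$$

## 3. Payoff-based learning algorithms.

The game is played at times $t=0,1,2,\dots$, and $a(t)$ denotes the profile played at time $t$. Both algorithms below are those of [8]. Their randomizations are independent across players and across times.

### 3.1. Simple experimentation dynamics for weakly acyclic games.

#### 3.1.1. Constant exploration rates.

Player $\mathcal P_i$ stores a *baseline action* $b_i(t)$ and a *baseline utility* $u_i(t)$.

1. **Initialization:** An arbitrary, possibly random, profile $a(0)$ is played. Set $b_i(1)=a_i(0)$ and $u_i(1)=U_i(a(0))$.
2. **Action selection:** At time $t\ge1$, player $\mathcal P_i$ *explores* with probability $\epsilon$, in which case he draws $a_i(t)$ uniformly from $\mathcal A_i$. Otherwise he plays $a_i(t)=b_i(t)$.
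3. **Baseline update:** If $a_i(t)=b_i(t)$ or $U_i(a(t))>u_i(t)$, then
$$b_i(t+1)=a_i(t),\qquad u_i(t+1)=U_i(a(t)).$$
Otherwise both baselines stay as they were. Play continues from step 2.

The last assertion of the following theorem is [8, Theorem 3.2].

**THEOREM 3.1.** *Suppose that the players of a finite $n$-player weakly acyclic game follow the simple experimentation dynamics with $0<\epsilon\le 1/(2n)$. With $c=(4nM)^{-L}$, we have for all $t\ge1$*

$$\mathbf{Pr}[a(t)\notin\mathcal N]\le 2(1-cn\epsilon)^{t-1}+\frac{7n\epsilon}{c}. \tag{3.1}$$

*In particular, for every $p<1$ and every sufficiently small $\epsilon>0$, we have $\mathbf{Pr}[a(t)\in\mathcal N]\ge p$ for all sufficiently large $t$.*

We first record that a small chance of the right move is enough to lower $V$ on average.

**CLAIM 3.1.** *Let $V$ and $c$ be as in (2.1), let $b\notin\mathcal N$, and let $0<\eta\le1$. If a random profile $b'$ satisfies $\mathbf{Pr}[b'=b]\ge1-\eta$ and $\mathbf{Pr}[b'=b^+]\ge2\theta\eta$, then*

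$$\mathbf E\,V(b')\le(1-c\eta)V(b).$$

*Proof.* Discarding all outcomes other than $b$ and $b^+$ gives

$$\mathbf E\,\theta^{d(b')}\ge(1-\eta)\theta^{d(b)}+2\theta\eta\,\theta^{d(b)-1}=(1+\eta)\theta^{d(b)}\ge\theta^{d(b)}+c\eta .$$

Hence $\mathbf E\,V(b')\le V(b)-c\eta\le(1-c\eta)V(b)$. □

*Proof of Theorem 3.1.* Take $\theta=1/(4nM)$ in (2.1), and put $\eta=n\epsilon\le1/2$. At each time, whatever the past, the probability that some player explores is at most $\eta$. The probability that two or more explore is at most $\eta^2$.

Call time $t$ *consistent* if $u_i(t)=U_i(b(t))$ for all $i$. Time $1$ is consistent. If nobody explores at time $t$, then step 3 leaves the baseline actions unchanged and makes time $t+1$ consistent. Therefore

$$\mathbf{Pr}[t\text{ is not consistent}]\le\eta\qquad\text{for all }t\ge1. \tag{3.2}$$

If exactly one player explores at a consistent time $t$, then by step 3 he changes his baseline action precisely when he has drawn a better reply to $b(t)$. The other players keep theirs.

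Now condition on the history before time $t$, which determines $b:=b(t)$ and whether $t$ is consistent. Write $b':=b(t+1)$, and let $\mathbf E_t$ denote the conditional expectation.

- *Time $t$ is consistent and $b\notin\mathcal N$.* We have $b'=b$ if nobody explores. We have $b'=b^+$ if the player who moves from $b$ to $b^+$ is the only explorer and draws the required action. The latter event has probability at least $(\epsilon/M)(1-\eta)\ge\epsilon/(2M)=2\theta\eta$. Claim 3.1 gives $\mathbf E_tV(b')\le(1-c\eta)V(b)$.

- *Time $t$ is consistent and $b\in\mathcal N$.* There are no better replies, so $b'\ne b$ requires at least two explorers. Since $V(b)=0$, we get $\mathbf E_tV(b')\le\eta^2$.

- *Time $t$ is not consistent.* Here $b'\neq b$ still requires an explorer, so $\mathbf E_tV(b')\le V(b)+\eta\le(1-c\eta)V(b)+2\eta$.

Let $v_t:=\mathbf E\,V(b(t))$. By (3.2), the third case has probability at most $\eta$. Averaging over histories therefore gives

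$$v_{t+1}\le(1-c\eta)v_t+\eta^2+2\eta\cdot\eta . \tag{3.3}$$

Since $v_1\le1$, summing the geometric series yields $v_t\le(1-c\eta)^{t-1}+3\eta/c$. Finally, $a(t)=b(t)$ unless someone explores, so by (2.2),

$$\mathbf{Pr}[a(t)\notin\mathcal N]\le2v_t+\eta\le2(1-c\eta)^{t-1}+7\eta/c .$$

This is (3.1). The constant $c$ does not depend on $\epsilon$. If $7n\epsilon/c<1-p$, the bound is below $1-p$ for all large $t$. □

#### 3.1.2. Diminishing exploration rates.

The estimate (3.3) involves only two consecutive times, so it adapts directly to a varying exploration rate.

**COROLLARY 3.2.** *Suppose that the players of a finite weakly acyclic game follow the simple experimentation dynamics with a common deterministic rate $\epsilon_t\in(0,1]$ at time $t$. If $\epsilon_t\to0$ and $\sum_t\epsilon_t=\infty$, then $\mathbf{Pr}[a(t)\in\mathcal N]\to1$.*

*Proof.* Put $\eta_t=n\epsilon_t$. For large $t$, the three cases above hold with $\eta_t$ in place of $\eta$, and (3.2) holds with $\eta_{t-1}$. Thus

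$$v_{t+1}\le(1-c\eta_t)v_t+\eta_t(\eta_t+2\eta_{t-1}).$$

Fix $\zeta>0$. For all large $t$ we have $\eta_t+2\eta_{t-1}\le c\zeta$, and hence $v_{t+1}-\zeta\le(1-c\eta_t)(v_t-\zeta)$. Because $\sum_t\eta_t=\infty$, iteration gives $\limsup_t v_t\le\zeta$. So $v_t\to0$, and $\mathbf{Pr}[a(t)\notin\mathcal N]\le2v_t+\eta_t\to0$. □

### 3.2. Sample experimentation dynamics with noisy utility measurements.

Suppose now that $\mathcal P_i$ observes $U_i(a(t))+\nu_i(t)$. The noise vectors $\nu(t)$ are independent and identically distributed (i.i.d.), have mean zero, and are independent of the initial profile and the players' randomizations. Exact measurement is the case $\nu=0$.

For this setting, [8] uses the following variant of regret testing [4]. Its parameters are an exploration rate $\epsilon\in(0,1)$, a tolerance $\delta>0$, an inertia $\omega\in(0,1)$, and a phase length $m$.

1. **Initialization:** The times $t\ge1$ are divided into consecutive phases of length $m$. The baseline profile in phase $k$ is $b(k)$, and $b(1)=a(0)$.
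2. **Exploration phase:** At each time in phase $k$, player $\mathcal P_i$ plays $b_i(k)$ with probability $1-\epsilon$. Otherwise he draws uniformly from his other actions. (A player with only one action always plays it.)
3. **Action assessment:** For each action $x$ that he used in the phase, $\mathcal P_i$ computes the average $\hat U_i(x)$ of the payoffs observed when playing it. Unused actions receive a fixed value below all utilities. He then forms
$$\mathcal A_i^*:=\{x\in\mathcal A_i:\hat U_i(x)\ge\hat U_i(b_i(k))+\delta\}.$$
4. **Baseline update:** If $\mathcal A_i^*\ne\emptyset$, then with probability $1-\omega$ he draws $b_i(k+1)$ uniformly from $\mathcal A_i^*$. In all other cases $b_i(k+1)=b_i(k)$. Play continues from step 2.

As in the proof in [8], the phases are common to all players and the utilities lie in $[-1/2,1/2]$. Let $\alpha>0$ be such that any two distinct values of any one $U_i$ differ by more than $\alpha$. Put $\rho:=1-(1-\epsilon)^n$. Under these conventions, the next statement comprises Theorems 3.3 and 3.4 of [8].

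**THEOREM 3.3.** *Suppose that the players of a finite weakly acyclic game with utilities in $[-1/2,1/2]$ follow the sample experimentation dynamics, with synchronized phases and noise as above. Let $p<1$, $\delta\in(0,\alpha)$, $\omega\in(0,1)$, and*

$$0<\rho<\min\{(\alpha-\delta)/4,\ \delta/4,\ 1-p\}.$$

*For every sufficiently large $m$, we have $\mathbf{Pr}[a(t)\in\mathcal N]\ge p$ for all sufficiently large $t$.*

Call a phase with baseline $b$ *accurate* if, for every $i$, the set $\mathcal A_i^*$ consists exactly of the better replies of $\mathcal P_i$ to $b$. Let $\gamma_m$ be the maximum over $b$ of the probability that a phase with baseline $b$ is not accurate. The following sampling argument is a condensed form of [8, Claims 3.4 and 3.5].

**CLAIM 3.2.** *Under the hypotheses of Theorem 3.3, $\gamma_m\to0$ as $m\to\infty$.*

*Proof.* Put $\beta:=\min\{\delta,\alpha-\delta\}/2$, and fix $b$, $i$, and $x\in\mathcal A_i$. Within the phase the pairs $(a(t),\nu(t))$ are i.i.d., and $\mathbf{Pr}[a_i(t)=x]>0$. Apply the law of large numbers to the total payoff observed with $x$ and to the number of times $x$ is played. Since $a_i(t)$ is independent of $(a_{-i}(t),\nu(t))$, the ratio $\hat U_i(x)$ converges in probability to $\mathbf E\,U_i(x,a_{-i}(t))$.

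This limit is within $\rho<\beta$ of $U_i(x,b_{-i})$, because $\mathbf{Pr}[a_{-i}(t)\ne b_{-i}]\le\rho$ and utilities differ by at most $1$. There are finitely many triples $(b,i,x)$. Hence, with probability tending to one uniformly in $b$,

$$|\hat U_i(x)-U_i(x,b_{-i})|<\beta\qquad\text{for all }i\text{ and }x.$$

On this event, $\hat U_i(x)-\hat U_i(b_i)$ exceeds $\alpha-2\beta\ge\delta$ when $x$ is a better reply, and is less than $2\beta\le\delta$ when it is not. The phase is then accurate. □

*Proof of Theorem 3.3.* Take $\theta=(1-\omega)\omega^{n-1}/(4M)$ in (2.1), and let $m$ be large enough that $\gamma_m\le1/2$. Condition on $b(k)=b$, and write $b'=b(k+1)$.

Suppose that $b\notin\mathcal N$. Then $b'=b^+$ if the phase is accurate, the appropriate player selects the required better reply, and everyone else stays put. This has probability at least $\frac12(1-\omega)\omega^{n-1}/M=2\theta$. Claim 3.1 with $\eta=1$ gives $\mathbf E\,V(b')\le(1-c)V(b)$. If instead $b\in\mathcal N$, an accurate phase leaves $b$ unchanged, so $\mathbf E\,V(b')\le\gamma_m$.

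Thus $v_k:=\mathbf E\,V(b(k))$ satisfies $v_{k+1}\le(1-c)v_k+\gamma_m$. For $t$ in phase $k$ we have $\mathbf{Pr}[a(t)\ne b(k)]\le\rho$, so (2.2) gives

$$\mathbf{Pr}[a(t)\notin\mathcal N]\le2(1-c)^{k-1}+2\gamma_m/c+\rho . \tag{3.4}$$

The constant $c$ does not depend on $m$, and $\rho<1-p$. By Claim 3.2, $2\gamma_m/c+\rho<1-p$ for every large $m$. For each such $m$, the first term of (3.4) tends to zero as $t\to\infty$. □

## 4. Illustrative example: the payoff scale.

Theorem 3.1 holds for utilities of any size. The bound on utilities in Theorem 3.3 appears in [8] at the start of the proof rather than in the statement. It cannot be omitted while keeping the stated range of $\epsilon$. Consider the following game, played without noise, in which $\mathcal P_1$ chooses the row.

| | $0$ | $1$ |
|---|---|---|
| $0$ | $1,\ 1$ | $0,\ 0$ |
| $1$ | $0,\ 1$ | $200,\ 0$ |

Action $0$ is strictly dominant for $\mathcal P_2$. The game is weakly acyclic, and its only equilibrium is $(0,0)$. The values $\alpha=p=\omega=1/2$, $\delta=1/4$, and $\epsilon=1/100$ give $\rho=0.0199$ and meet all the other hypotheses of Theorem 3.3.

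As $m\to\infty$, the pair $(\hat U_1(0),\hat U_1(1))$ converges in probability to $(0.99,\,2)$ when $b_2=0$, and to $(0.01,\,198)$ when $b_2=1$. The pair $(\hat U_2(0),\hat U_2(1))$ converges to $(1,0)$. So, with probability tending to one, the sets $\mathcal A_i^*$ are the better reply sets of a game whose strictly dominant actions are $1$ for $\mathcal P_1$ and $0$ for $\mathcal P_2$. The derivation of (3.4), applied to that game, shows that for large $m$ and $t$ the nonequilibrium profile $(1,0)$ is played with probability greater than $0.9$.

A game with larger utilities is covered by Theorem 3.3 after dividing the utilities, the noise, $\alpha$, and $\delta$ by a common constant. This leaves the dynamics unchanged and narrows the admissible range of $\epsilon$.

## 5. Concluding remarks.

The convergence theorem for simple experimentation in finite weakly acyclic games reduces to the recursion (3.3). Better replies contract the expectation of $V$ at a rate of order $\epsilon$. Errors require two explorations at the same or consecutive times, and so contribute only a term of order $\epsilon^2$.

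Convergence rates were left open in [8], and (3.1) supplies one. For a fixed game and a small target error $\zeta$, a suitable $\epsilon$ proportional to $\zeta$ achieves that error from a time of order $\zeta^{-1}\log(1/\zeta)$ onward. The constants are exponential in $L$, and we have not tried to optimize them. Like the theorem of [8], the argument does not say which equilibria are favored. For that question resistance trees remain the natural tool.

## REFERENCES

[1] G. Arslan and S. Yüksel, *Decentralized Q-learning for stochastic teams and games*, IEEE Trans. Automat. Control, 62 (2017), pp. 1545–1558.

[2] G. C. Chasparis, *Aspiration-based perturbed learning automata in weakly-acyclic games with noisy utility measurements*, preprint, arXiv:2511.18418, 2025, revised 2026.

[3] G. Ellison, *Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution*, Rev. Econom. Stud., 67 (2000), pp. 17–45.

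[4] D. P. Foster and H. P. Young, *Regret testing: Learning to play Nash equilibrium without knowing you have an opponent*, Theoret. Econom., 1 (2006), pp. 341–367.

[5] B. Hajek, *Hitting-time and occupation-time bounds implied by drift analysis with applications*, Adv. in Appl. Probab., 14 (1982), pp. 502–525.

[6] Z. Hu, M. Zhu, P. Chen, and P. Liu, *On convergence rates of game theoretic reinforcement learning algorithms*, preprint, arXiv:1612.04724, 2016.

[7] N. S. Kukushkin, *Best response dynamics in finite games with additive aggregation*, Games Econom. Behavior, 48 (2004), pp. 94–110.

[8] J. R. Marden, H. P. Young, G. Arslan, and J. S. Shamma, *Payoff-based dynamics for multiplayer weakly acyclic games*, SIAM J. Control Optim., 48 (2009), pp. 373–396.

[9] I. Milchtaich, *Potentials and weak potentials in acyclic and weakly acyclic games*, preprint, arXiv:2608.25966, 2026.

[10] H. P. Young, *The evolution of conventions*, Econometrica, 61 (1993), pp. 57–84.

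[11] M. Zhu and S. Martínez, *Distributed coverage games for energy-aware mobile sensor networks*, SIAM J. Control Optim., 51 (2013), pp. 1–27.
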